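\documentclass{amsart}
\usepackage{amssymb}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\MV}{\mathcal{L}^{MV}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{The Local Ledoit-P\'ech\'e Law for Arbitrary Weights}
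\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Latimer and Robinson proved a local Ledoit-P\'ech\'e law with error $(N\eta)^{-1}$. We show that the leading part of this error comes from the sample eigenvalues alone, and we determine what remains. For Gaussian data with a regular population spectrum, the differences $r_i$ between the oracle shrunken eigenvalues and their Ledoit-P\'ech\'e values satisfy $|\sum_i a_ir_i|\prec N^{-1/2}\|a\|_2$ for arbitrary weights, which may depend on the sample eigenvalues. The law therefore holds on every scale, for every Borel test function, and up to the spectral edges. On local scales the $r_i$ form a Gaussian white noise with an explicit variance. This gives the exact constant in the excess Minimum Variance loss, and proves the hypothesis of Latimer and Robinson that no shrinkage estimator does asymptotically better.
\end{abstract}

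\maketitle

\section{Introduction}

Let $X$ be an $M\times N$ matrix of independent centered Gaussian entries of variance $1/N$, either real ($\beta=1$) or rotation invariant complex ($\beta=2$). Let $\Sigma$ be positive definite, real if $\beta=1$, with eigenvalues $\sigma_1,\dots,\sigma_M$. Put $Y=\Sigma^{1/2}X$ and write the sample covariance matrix as
\begin{equation}
S=YY^*=ULU^*,\qquad U=(\bu_1,\dots,\bu_M),\qquad L=\diag(\lambda_1\ge\dots\ge\lambda_M).
\end{equation}
We choose $U$ uniformly among the orthogonal or unitary matrices that diagonalize $S$ in this way. We write $\phi=M/N$, $n=\min(M,N)$, $R(z)=(S-z)^{-1}$, $z=E+i\eta$ and $\av{B}=N^{-1}\Tr B$. The two measures of interest are
\begin{equation}
\mu(I)=\frac1N\#\{i:\lambda_i\in I\},\qquad \nu(I)=\frac1N\sum_{\lambda_i\in I}\bu_i^*\Sigma\bu_i .
\end{equation}
Their Stieltjes transforms are $\av{R}$ and $\av{R\Sigma}$.

For $\eta>0$ let $m=m(z)$ be the unique solution of $1/m=-z+\av{\Sigma(1+m\Sigma)^{-1}}$ with $\Imag m>0$. Extend it to $\eta<0$ by conjugation, and to $(0,\infty)$ by limits from above. Set
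\begin{equation}
\omega=-\frac1m,\qquad \Pi=-\frac1z(1+m\Sigma)^{-1},\qquad s=\av{\Pi}=m+\frac{1-\phi}{z}.
\end{equation}
Then $s$ is the Stieltjes transform of a measure $\varrho$, which has an atom of mass $(\phi-1)_+$ at $0$ and density $\pi^{-1}\Imag m$ on $(0,\infty)$. The support $\cD$ of the density is a finite union of intervals. We call their endpoints \emph{edges}, and write $\kappa(x)$ for the distance from $x$ to the nearest edge.

\begin{assumption}\label{as:reg}
For a constant $c>0$ we have $c\le\Sigma\le c^{-1}$, $c\le\phi\le c^{-1}$ and $|\phi-1|\ge c$. All edges and bulk components are regular in the sense of \cite[Definition 2.7]{KY}. That is, the edges are at distance at least $c$ from $0$ and from each other; $\min_j|1+m(e)\sigma_j|\ge c$ at every edge $e$; and for each $c'>0$ the density is bounded below on $\{x\in\cD:\kappa(x)\ge c'\}$, uniformly in $N$.
\end{assumption}

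We call such a $\Sigma$ \emph{regular}, and we make this assumption throughout.

\begin{definition}[Stochastic Domination]
We write $F\prec G$, or $F=O_\prec(G)$, if for all $\epsilon,D>0$ we have $\mathbb P(|F|>N^\epsilon G)\le N^{-D}$ for large $N$. This is always meant uniformly in all indices, weights and other parameters that are not declared fixed.
\end{definition}

For a deterministic matrix $A$, the function $\av{\Pi A}$ is the Stieltjes transform of a measure $\delta_A\dd\varrho$. We write $\delta=\delta_\Sigma$; this is the shrinkage function of \cite{LP,LW}. On $\cD$,
\begin{equation}\label{eq:delta}
\delta(x)=\frac{|\omega(x)|^2}{x},\qquad \delta_A(x)=\delta(x)\av{A\Sigma_x},\qquad \Sigma_x:=\frac{\Sigma}{|\Sigma-\omega(x)|^2}.
\end{equation}
If $M>N$, the value $\delta_A(0)$ is determined by $\int\delta_A\dd\varrho=\av{A}$. At an eigenvalue outside the support of $\varrho$, such functions are evaluated at the nearest point of the support.

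The result that we improve is the following.

\begin{theorem}[Latimer and Robinson \cite{LR}]\label{thm:LR}
For $z$ in the domain of the local law of \cite{KY}, and for every interval $I$,
\begin{equation}
\av{R\Sigma}-\av{\Pi\Sigma}=O_\prec\Big(\frac1{N\eta}\Big),\qquad \nu(I)-\int_I\delta\dd\varrho=O_\prec\Big(\frac1N\Big).
\end{equation}
\end{theorem}

Two different errors are added together here, since
\begin{equation}\label{eq:split}
\nu-\delta\varrho=\delta\cdot(\mu-\varrho)+(\nu-\delta\mu).
\end{equation}
The first term involves only the sample eigenvalues. These are observed, so this term does not affect the estimator $\delta(S)$. The second term is the error of the Ledoit-P\'ech\'e formula itself. It puts mass $r_i/N$ at $\lambda_i$, where
\begin{equation}
r_i:=\bu_i^*\Sigma\bu_i-\delta(\lambda_i).
\end{equation}
Our first main result is that the $r_i$ cancel, in any linear combination, like independent variables of size $N^{-1/2}$.

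\begin{definition}
A \emph{weight vector} is a random $a\in\mathbb C^M$ that is conditionally independent of $U$ given $L$. In particular, any measurable function of $L$ is a weight vector.
\end{definition}

\begin{theorem}\label{thm:main}
For every deterministic $A$ and every weight vector $a$,
\begin{equation}
\sum_{i=1}^Ma_i\big(\bu_i^*A\bu_i-\delta_A(\lambda_i)\big)\prec\frac{\|A\|\,\|a\|_2}{\sqrt N},\qquad
\max_{i\ne j}|\bu_i^*A\bu_j|\prec\frac{\|A\|}{\sqrt N}.
\end{equation}
\end{theorem}

Taking $a_i=(\lambda_i-z)^{-1}$ and $a_i=\mathbf 1(\lambda_i\in I)$ gives the following.

\begin{corollary}\label{cor:local}
For every $z\in\mathbb C\setminus\{0\}$ and every Borel set $I$,
\begin{align}
\av{R(z)\Sigma}-\int\frac{\delta(x)\dd\mu(x)}{x-z}&\prec\frac1N\Big(\int\frac{\dd\mu(x)}{|x-z|^2}\Big)^{1/2},\label{eq:res}\\
\nu(I)-\int_I\delta\dd\mu&\prec\frac{\sqrt{\mu(I)}}{N}.
\end{align}
\end{corollary}

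No lower bound on $\eta$ is required. For $\eta\ge1/N$ and $|z|\gtrsim1$, eigenvalue rigidity (see \eqref{eq:rig}) bounds the right side of \eqref{eq:res} by $O_\prec(N^{-1}\eta^{-1/2})$. Rigidity also controls the first term of \eqref{eq:split}, so Theorem \ref{thm:LR} follows.

Our second main result identifies the law of the remaining error. For $x\in\cD$ define
\begin{equation}\label{eq:v}
v(x):=\delta(x)^2\Big(2\frac{\mathrm d}{\mathrm dx}\Real\omega(x)-1\Big).
\end{equation}
Lemma \ref{lem:reg} shows that $v(x)\asymp M^{-2}\sum_{i,j}(\sigma_i-\sigma_j)^2$, uniformly on $\cD$. Thus $v\asymp1$ when the variance of the population spectrum is bounded below.

\begin{theorem}\label{thm:clt}
Fix $\alpha>0$. There is $c>0$ with the following property. Let $a\in\mathbb R^M$ be a measurable function of $L$ with $a_i=0$ for $i>n$, $\|a\|_2\le1$ and $\|a\|_1\le N^{1/2-\alpha}$. Then for every fixed $p\in\mathbb N$,
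\begin{equation}
\E\Big[\Big(\sqrt N\sum_ia_ir_i\Big)^p\,\Big|\,L\Big]=\Big(\frac2\beta\sum_{i\le n}a_i^2v(\lambda_i)\Big)^{p/2}\E\,\mathsf g^p+O_\prec(N^{-c}),
\end{equation}
where $\mathsf g$ is standard normal. The same holds for $\bu_i^*A\bu_i-\delta_A(\lambda_i)$, with $v(x)$ replaced by $v_A(x,x)$ from \eqref{eq:vA}, for any bounded Hermitian $A$ (real if $\beta=1$).
\end{theorem}

\begin{remark}
Every unit vector supported on at most $N^{1-2\alpha}$ indices $i\le n$ is allowed. Hence any fixed number of the $\sqrt N r_i$, in the bulk or at the edges, are asymptotically independent Gaussians.

If $E$ is in the bulk and $N^{-1+3\alpha}\le\eta\le N^{-3\alpha}$, the theorem also applies to the real and imaginary parts of the normalized weights $(\lambda_i-z)^{-1}$, $i\le n$. So \eqref{eq:res} is optimal there when $v\asymp1$. Some restriction on $\|a\|_1$ is needed, because $\sum_i\bu_i^*\Sigma\bu_i$ is deterministic.
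\end{remark}

\begin{definition}[Shrinkage Estimators and Loss]
A \emph{shrinkage estimator} is $\hat\Sigma=U\hat DU^*$, where the positive diagonal matrix $\hat D$ is a function of $L$. We allow this function to depend on $\Sigma$. The Minimum Variance loss \cite{LW} is
\begin{equation}
\MV(\hat\Sigma)=\frac{\av{\hat\Sigma^{-1}\Sigma\hat\Sigma^{-1}}}{\av{\hat\Sigma^{-1}}^2}-\frac1{\av{\Sigma^{-1}}}.
\end{equation}
The \emph{oracle} is $\Sigma^{\mathrm{or}}=U\diag(d_i)U^*$. Here $d_i=\bu_i^*\Sigma\bu_i$ for $i\le n$, and for $i>n$ the value $d_i$ is the average of $\bu_j^*\Sigma\bu_j$ over $j>n$.
\end{definition}

In \cite{LR} the excess loss of $\delta(S)$ over the oracle is stated to be $O_\prec(N^{-1})$, and it is hypothesized that no \emph{bona fide} shrinkage estimator has an asymptotically smaller one. We prove a sharp form of both statements.

\begin{corollary}\label{cor:loss}
In probability,
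\begin{equation}\label{eq:const}
N\big(\MV(\delta(S))-\MV(\Sigma^{\mathrm{or}})\big)-\frac2\beta\,\frac{\int_\cD v\,\delta^{-3}\dd\varrho}{\big(\int\delta^{-1}\dd\varrho\big)^2}\longrightarrow0.
\end{equation}
Moreover, every shrinkage estimator satisfies
\begin{equation}\label{eq:lower}
\big(\MV(\delta(S))-\MV(\hat\Sigma)\big)_+\prec N^{-2}.
\end{equation}
\end{corollary}

We do not claim that the constant in \eqref{eq:const} can be attained without knowing $\Sigma$.

\section{Relation to Previous Works}

The closest results are the following. Ding, Li and Yang \cite{DLY} proved that each $\bu_i^*\Sigma\bu_i$ approaches its Ledoit-P\'ech\'e value. Lin and Pan \cite{LinPan} obtained the rate $N^{-1/2}$ in the bulk and $N^{-1/6}$ at the edges, and left open whether $N^{-1/2}$ holds there. For complex data, Nykyforchyn \cite{Nyk} proved the bulk estimate with the Hilbert-Schmidt norm of $A$. That paper also has an averaged law with error $N^{-1}\eta^{-1/2}$ for suitably centered observables, in the bulk and for $\eta\ge N^{-1+\epsilon}$. For Hermitian mean-field matrices, overlap bounds throughout the spectrum are proved in \cite{EHR}.

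Bounds on single overlaps give at best $N^{-1/2}\|a\|_1$ in Theorem \ref{thm:main}, which can exceed our bound by a factor $\sqrt N$. Resolvent estimates give cancellation only for weights that vary slowly from one eigenvalue to the next. On the other hand, the papers just cited allow non-Gaussian entries. Our results, like those of \cite{LR}, are for Gaussian data.

Li, Li and Wang \cite{LLW} prove a central limit theorem for $\Tr\varphi(S)g(\Sigma)$ with fixed analytic $\varphi$. This concerns the global scale, which Theorem \ref{thm:clt} excludes. Gaussian fluctuations of single overlaps are known for Wigner and generalized Wigner matrices \cite{CES,BL}, and in the bulk of deformed Wigner matrices \cite{CEHK}. Smooth spectral averages for Wigner matrices are treated in \cite{CESf}. To our knowledge, the bound for arbitrary weights, Theorem \ref{thm:clt}, and the constant in \eqref{eq:const} are new.

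Our proof uses no multi-resolvent local law. We remove a small isotropic Gaussian component from $Y$ and randomize the phases of the eigenvectors of what is left. Several of the ideas have precedents. The decoupling of eigenvectors under an added Gaussian component underlies the eigenvector moment flow of Bourgade and Yau \cite{BY}. Overlap bounds were deduced from delocalization and an exact symmetry, namely permutation of coordinates, by Bauerschmidt, Knowles and Yau \cite{BKY} and by Henheik and Knowles \cite{HK}. Approximate invariance under mixing nearby eigenvectors is a principle from physics \cite{FK}. The proof of \eqref{eq:weak} is the classical quantum ergodicity argument. What we add is an induction over all noncommutative functions of $S$, which absorbs the error made by removing the Gaussian component.

\section{Tools}

A function is \emph{smooth} if each of its derivatives is bounded uniformly in $N$. We use three standard facts without further comment. First, a polynomial of bounded degree in independent Gaussians, signs or uniform phases is $O_\prec$ of its $L^2$ norm (hypercontractivity). Second, $\|F(X)-\E F\|_{L^p}\le C_pN^{-1/2}\|\nabla F\|_{L^p}$ (Gaussian concentration). Third, for variables with polynomially bounded moments, a bound $O_\prec(N^{-\gamma})$ passes to conditional expectations.

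Define $\gamma_j\in\cD$ for $j\le n$ by $\varrho([\gamma_j,\infty))=(j-\frac12)/N$, and put $\Delta_j=N^{-1}\kappa(\gamma_j)^{-1/2}$.

\begin{theorem}[{\cite[Theorem 3.12 and Appendix A]{KY}}]\label{thm:KY}
We have $|\lambda_j-\gamma_j|\prec\Delta_j$ for $j\le n$. In a fixed complex neighborhood of $\cD$ we have $|m|\asymp1$ and $\min_j|1+m\sigma_j|\gtrsim1$. There, $\Imag m\asymp\sqrt{\kappa(E)+\eta}$ for $E\in\cD$ and $\eta\ge0$.
\end{theorem}

Consequently, simultaneously for all $f$,
\begin{equation}\label{eq:rig}
\int f\dd(\mu-\varrho)\prec N^{-1}\|f'\|_{L^1}.
\end{equation}

\begin{lemma}\label{lem:reg}
The functions $u=\Real\omega$ and $w=(\Imag\omega)^2$ are smooth on $\cD$, up to the edges. For $t\ge0$ below a small constant, $\Sigma-t$ is regular, and its functions $u,w$ are jointly smooth in $(x,t)$. Finally, $v\asymp M^{-2}\sum_{i,j}(\sigma_i-\sigma_j)^2$ on $\cD$.
\end{lemma}

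\begin{proof}
The equation for $m$ reads $z=F(\omega)$, where
\begin{equation}\label{eq:F}
F(\omega)=\omega+\av{\Sigma}-\Big\langle\frac{\Sigma^2}{\Sigma-\omega}\Big\rangle,\qquad
\Imag F(\omega)=\Imag\omega\,\Big(1-\Big\langle\frac{\Sigma^2}{|\Sigma-\omega|^2}\Big\rangle\Big).
\end{equation}
Let $G_t(u,w)=\av{(\Sigma-t)^2/((\Sigma-u)^2+w)}$. By \eqref{eq:F} and uniqueness of $m$, the points $x$ of positive density correspond to the solutions of $G_0(u,w)=1$ with $w>0$, through $x=F(u+i\sqrt w)$.

Put $b_k=\av{\Sigma^2(\Sigma-u)^k|\Sigma-\omega|^{-4}}$. Then $b_0\asymp1$ by Theorem \ref{thm:KY}, and $b_2+wb_0=1$. Since $\partial_wG_0=-b_0$, both $w$ and $x=\Real F$ are smooth functions of $u$, even slightly beyond the edges. Differentiation gives
\begin{equation}\label{eq:dx}
\frac{\mathrm dw}{\mathrm du}=\frac{2b_1}{b_0},\qquad \frac{\mathrm dx}{\mathrm du}=\frac{2(b_1^2+wb_0^2)}{b_0}.
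\end{equation}
Hence $\kappa/w\to|b_1|$ at an edge. As $w\asymp\kappa$, we get $|b_1|\asymp1$ at the edges, and therefore near them. Elsewhere $w\gtrsim1$. So $\mathrm dx/\mathrm du\asymp1$, and the first claim follows by inversion.

For $\Sigma-t$, write its function $\omega$ as $u-t+i\sqrt w$. The curve is then $G_t=1$. Since $G_t\le G_0$, no new values of $u$ occur. The implicit function theorem gives a solution $w_t(u)$ that is smooth in $(u,t)$. As $w_0+|w_0'|\gtrsim1$, the set $\{w_t\ge0\}$ has the same number of components for small $t$, and their endpoints move by $O(t)$. This proves the second claim.

Finally, \eqref{eq:dx} gives $2\,\mathrm du/\mathrm dx-1=(b_0b_2-b_1^2)/(b_1^2+wb_0^2)$. The numerator equals $\frac12N^{-2}\sum_{i,j}c_ic_j(\sigma_i-\sigma_j)^2$, with $c_j=\sigma_j^2|\sigma_j-\omega|^{-4}\asymp1$.
\end{proof}

Fix a small real neighborhood $\cU$ of $\cD$. From now on, smooth functions on $\cD$ are extended linearly to smooth functions supported in $\cU$, and likewise in two variables. A prescribed value at $0$ is added by a bump function. By rigidity, this change of convention alters the vector $(\delta_A(\lambda_i))_i$ by $O_\prec(N^{-2/3}\|A\|)$ in $\ell^2$. It therefore affects none of our results.

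\subsection{Global laws}

\begin{definition}
A \emph{word} of length $q$ is a matrix function
\[
S\mapsto A_0e^{it_1S}A_1\cdots e^{it_qS}A_q,
\]
with $t\in\mathbb R^q$ and deterministic matrices $\|A_l\|\le1$. A function $Q$ is \emph{admissible} if it is the integral of words of bounded length against a complex measure $\mathfrak m$ with $\int(1+|t|)^k\dd|\mathfrak m|\le C_k$ for all $k$. Our estimates are uniform given the length and the constants $C_k$.
\end{definition}

Admissible functions are bounded in norm and are closed under sums and products. They include bounded constant matrices and, by Fourier inversion, $f(S)$ for smooth $f$ of bounded support.

\begin{lemma}\label{lem:global}
For every admissible $Q$ there is a smooth function $\delta_Q$ of bounded support such that
\begin{equation}
P^Q:=U^*Q(S)U-\delta_Q(L)
\end{equation}
satisfies $\sum_i\varphi(\lambda_i)P^Q_{ii}\prec\|\varphi\|_{C^3}$ for all deterministic $\varphi$. If $Q=A$ is constant, then $\delta_Q=\delta_A$.
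\end{lemma}

It will matter that the number of derivatives of $\varphi$ does not depend on $Q$.

\begin{proof}
Suppose that $B(S)$ has differential $\mathrm dB=\int B_-\,\mathrm dS\,B_+$, where $\int$ stands for a sum or an integral. Gaussian integration by parts in the columns of $Y$ gives
\[
\E\av{SB}=\E\av{\Sigma B}+\int\E\Big[\av{SB_-}\av{B_+\Sigma}+\frac{\mathbf 1_{\beta=1}}N\av{SB_-\Sigma B_+^{\mathsf T}}\Big].
\]
Apply this to $B=RQ\Pi$, with $z$ near $\cD$. Use the identities
\[
\av{RQ}=\av{\Pi Q}-\av{(S+zm\Sigma)RQ\Pi},\qquad 1-\av{SR}=-zm+z(s-\av R).
\]
We have $s-\av R\prec(N|\eta|)^{-1}$ by \eqref{eq:rig}. Also, $\av{Q_+\Pi\Sigma}$ has standard deviation $O(1/N)$. Thus
\begin{equation}\label{eq:stein}
\E\av{RQ}=\av{\Pi\,\E Q}-\int\E\av{SRQ_-}\,\av{(\E Q_+)\Pi\Sigma}+O_\prec\Big(\frac1{N\eta^2}\Big).
\end{equation}

We now prove the following for words, by induction on the length, with all constants polynomial in $t$. There is a smooth $\delta_Q$ such that, for $\psi$ supported in $\cU$ and $0<|\eta|\le1$,
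\begin{equation}\label{eq:ind}
\E\av{\psi(S)R(z)Q}=\int\frac{\psi\,\delta_Q\dd\varrho}{x-z}+O_\prec\Big(\frac{\|\psi\|_{C^3}}{N\eta^2}\Big).
\end{equation}

By Duhamel's formula, each $Q_-$ is a constant times a shorter word followed by some $e^{it'S}$. So $\E\av{SRQ_-}$ is given by \eqref{eq:ind} for that shorter word, with $\psi$ a cutoff of $xe^{it'x}$. For length zero there are no such terms. Hence $\E\av{RQ}=\Phi(z)+O_\prec(N^{-1}\eta^{-2})$ near $\cD$, where $\Phi$ is a superposition of the functions
\[
\frac1{z(1+m\sigma_j)},\qquad \frac1{z(1+m\sigma_j)}\int\frac{f\dd\varrho}{x-z}\quad(f\text{ smooth}).
\]

Each factor has boundary values on $\cD$ of the form $f_1(x)+f_2(x)m(x\pm i0)$, with $f_1,f_2$ smooth. Indeed, $\Real m$ and $|m|^2$ are smooth by Lemma \ref{lem:reg}, and
\begin{gather*}
\frac1{1+m\sigma}=\frac{1+\sigma(2\Real m-m)}{|1+m\sigma|^2},\\
\int\frac{f(y)\dd\varrho(y)}{y-x\mp i0}=f(x)s(x\pm i0)+\int\frac{f(y)-f(x)}{y-x}\dd\varrho(y).
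\end{gather*}
Products keep this form, because $m^2=2m\Real m-|m|^2$. Let $\delta_Q$ be the coefficient $f_2$ of $\Phi$. For $Q=A$ this is \eqref{eq:delta}. The difference $\Phi-\int_\cD\delta_Q\dd\varrho/(x-z)$ has no jump, so it is analytic near $\cD$.

Let $\hat\psi$ be an almost analytic extension of $\psi$, supported near $\cD$, with $|\bar\partial\hat\psi(\zeta)|\lesssim\|\psi\|_{C^3}|\Imag\zeta|^2$. The Cauchy-Pompeiu formula gives
\[
\frac{\psi(x)}{x-z}=\frac{\hat\psi(z)}{x-z}+\frac1\pi\int\frac{\bar\partial\hat\psi(\zeta)}{\zeta-z}\,\frac{\mathrm d^2\zeta}{x-\zeta}.
\]
The right side is a linear functional of $\zeta\mapsto(x-\zeta)^{-1}$, and this functional vanishes on analytic functions. Applying it to $\E\av{R(\zeta)Q}-\Phi(\zeta)$ proves \eqref{eq:ind}.

Integrate \eqref{eq:ind} against $\mathfrak m$, and take $z=i$ and $\psi=(x-i)\varphi$. For $\varphi$ supported in $\cU$ this gives
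\[
\E\av{\varphi(S)Q}=\int\varphi\,\delta_Q\dd\varrho+O_\prec(\|\varphi\|_{C^3}/N).
\]
If $M>N$, choose $\delta_Q(0)$ so that $\int\delta_Q\dd\varrho=\E\av{Q}$. By rigidity the estimate then holds for every $\varphi$. Gaussian concentration removes the expectation at a cost $O_\prec(\|\varphi\|_{C^1}/N)$, and \eqref{eq:rig} replaces $\varrho$ by $\mu$.
\end{proof}

\begin{lemma}\label{lem:two}
Let $A$ be bounded and Hermitian. There are a smooth function $v_A$ on $\cD^2$ and absolute constants $k_0,c_0>0$ such that, for $f,g$ supported in $\cU$,
\begin{equation}\label{eq:two}
\frac1N\sum_{i,j}|P^A_{ij}|^2f(\lambda_i)g(\lambda_j)=\iint f(x)g(y)v_A\dd\varrho\dd\varrho+O_\prec\Big(\frac{\|f\|_{C^{k_0}}\|g\|_{C^{k_0}}}N\Big),
\end{equation}
and
\begin{equation}\label{eq:weak}
\sum_{j\le n}|P^A_{jj}|^2\prec N^{1-c_0}.
\end{equation}
Replacing $\Sigma$ by $\Sigma-t$, with $A$ fixed, changes $v_A$ by $O(t)$ on the supports. Also $v_\Sigma(x,x)=v(x)$.
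\end{lemma}

\begin{proof}
Subscripts $1,2$ refer to spectral parameters $z_1,z_2$ near $\cD$. In this proof, $\approx$ hides errors $O_\prec(N^{-1}|\eta_1\eta_2|^{-C})$ with $C$ absolute. Put
\[
b(\omega_1,\omega_2)=\Big\langle\frac{A\Sigma}{(\Sigma-\omega_1)(\Sigma-\omega_2)}\Big\rangle,\qquad h(\omega_1,\omega_2)=\omega_1\omega_2(\omega_1-\omega_2)b^2 .
\]
Note that $z\Pi=\omega(\Sigma-\omega)^{-1}$. By \eqref{eq:stein} for constant $Q$, and Cauchy's estimate if $z_1$ is close to $z_2$,
\[
\E\av{SR_1AR_2}=\frac{\E\av{(z_1R_1-z_2R_2)A}}{z_1-z_2}\approx\frac{\omega_1-\omega_2}{z_1-z_2}\,b.
\]
The computation leading to \eqref{eq:stein} also applies to $Q=AR_2A$, with $Q_-=-AR_2$ and $Q_+=R_2A$. It gives
\begin{equation}\label{eq:RR}
\E\av{R_1AR_2A}\approx\av{\Pi_1A\Pi_2A}+\frac{h(\omega_1,\omega_2)}{z_1z_2(z_1-z_2)}.
\end{equation}
By the Helffer-Sj\"ostrand formula and concentration, $\av{f(S)Ag(S)A}$ is obtained, within the error in \eqref{eq:two}, by Stieltjes inversion of the right side in both variables.

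Write $\omega_x=\omega(x)$, and use brackets for divided differences. Inversion in $z_1$ turns the last term of \eqref{eq:RR} into
\[
\frac{\delta(x)\,h[\omega_x,\bar\omega_x;\omega_2]}{z_2}\cdot\frac{\dd\varrho(x)}{x-z_2}.
\]
At both points $z_2=x\pm i0$, the first factor equals $\delta(x)^2b(\omega_x,\bar\omega_x)^2=\delta_A(x)^2$. Inversion in $z_2$ thus produces an atom $\delta_A(x)^2$ at $y=x$, and a density. The total is $\int fg\,\delta_A^2\dd\varrho+\iint f(x)g(y)v_A\dd\varrho\dd\varrho$, where
\begin{equation}\label{eq:vA}
v_A(x,y)=\delta(x)\delta(y)\Big(\av{\Sigma_xA\Sigma_yA}+\frac{h[\omega_x,\bar\omega_x;\omega_y,\bar\omega_y]}{x-y}\Big).
\end{equation}
The double divided difference is antisymmetric in $(x,y)$. It is a rational function of the values of $u,w$, with denominators bounded below. So Lemma \ref{lem:reg} shows that $v_A$ is smooth, jointly with $t$. Expanding $|P^A_{ij}|^2$ and using Lemma \ref{lem:global} cancels the term $\int fg\,\delta_A^2\dd\varrho$. This proves \eqref{eq:two}.

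For $A=\Sigma$, \eqref{eq:F} gives $z_1-z_2=(\omega_1-\omega_2)(1-b)$. The right side of \eqref{eq:RR} becomes $\frac{\omega_1\omega_2}{z_1z_2}\big(\frac{\omega_1-\omega_2}{z_1-z_2}-1\big)$. Therefore
\[
v_\Sigma(x,y)=\delta(x)\delta(y)\Big(2\,\frac{u(x)-u(y)}{x-y}-1\Big),
\]
which is $v(x)$ on the diagonal.

For \eqref{eq:weak}, take $O(1/\ell)$ nonnegative bump functions of width $\ell$ whose squares sum to at least $1$ near $\cD$. Apply \eqref{eq:two} with $f=g$ equal to each of them, and drop the terms $i\ne j$. This bounds $N^{-1}\sum_{j\le n}|P^A_{jj}|^2$ by $O_\prec(\ell+N^{-1}\ell^{-2k_0-1})$. Now optimize in $\ell$.
\end{proof}

\subsection{Removing a Gaussian component}

Fix $0<\theta\le\min(c_0,1)/10$ and a small $\epsilon>0$, and put
\[
K=\lfloor N^\theta\rfloor,\qquad \tau=N^{-\epsilon}.
\]
In $\tau^{-C}$, the letter $C$ always denotes an absolute constant. We take $\epsilon$ so small that $\tau^{-C}K^{-1/8}\le\sqrt\tau$ for the finitely many $C$ that occur.

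Discard $O(NK^{-3/4})$ indices $j\le n$, including all those with $\kappa(\gamma_j)<K^{-1/2}$. Split the rest into \emph{blocks} of $K$ consecutive indices, each within one component of $\cD$. On a block $I$ we have $\Delta_j\le K^{1/4}/N$ and $\osc_I\lambda_j\prec K^{5/4}/N$, where $\osc$ means maximum minus minimum.

Write
\begin{equation}
Y=\tilde Y+\sqrt\tau X',\qquad \tilde Y=(\Sigma-\tau)^{1/2}\tilde X,
\end{equation}
where $\tilde X,X'$ are independent copies of $X$. A tilde marks objects belonging to $\tilde Y$. Its population covariance $\tilde\Sigma=\Sigma-\tau$ is regular by Lemma \ref{lem:reg}. Gaussian regression gives
\begin{equation}\label{eq:regress}
\tilde Y=(1-\tau\Sigma^{-1})Y+\sqrt\tau\,W,
\end{equation}
where $W$ is independent of $Y$ and has independent $\mathcal N(0,(1-\tau\Sigma^{-1})/N)$ columns. The overlap matrix $V=\tilde U^*U$ satisfies
\begin{equation}\label{eq:loc}
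\|\tilde LV-VL\|=\|\tilde S-S\|\prec\sqrt\tau .
\end{equation}

Take a singular value decomposition $\tilde Y=\tilde UZ_0\tilde O^*$. Then $Z:=\tilde U^*Y\tilde O$ equals $Z_0+\sqrt\tau X''$, where $X''$ is a copy of $X$ independent of $(\tilde L,\tilde U)$. Since $ZZ^*=VLV^*$, we obtain:
\begin{equation}\label{eq:indep}
(L,V)\text{ and }\tilde U\text{ are conditionally independent given }\tilde L.
\end{equation}
Let $\xi_1,\dots,\xi_M$ be uniform signs ($\beta=1$) or phases ($\beta=2$), independent of each other and of everything else, and put $\Xi=\diag(\xi)$. Given $\tilde L$, the matrices $\tilde U$ and $\tilde U\Xi$ have the same law. So
\begin{equation}\label{eq:sign}
(\tilde L,L,V,\tilde P^Q)\overset{d}=(\tilde L,L,V,\Xi^*\tilde P^Q\Xi).
\end{equation}
In particular, for any matrix $T$ that is a function of $(L,V)$,
\begin{equation}\label{eq:HW}
\sum_{k\ne l}T_{lk}\tilde P^Q_{kl}\prec\Big(\sum_{k\ne l}|T_{lk}|^2|\tilde P^Q_{kl}|^2\Big)^{1/2}.
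\end{equation}

\begin{lemma}\label{lem:master}
Let $Q$ be admissible. There is a random function $Q_W$, independent of $(L,U)$ and admissible with deterministic bounds, such that in operator norm
\begin{equation}\label{eq:master}
P^Q+g(L)=V^*\tilde P^QV-\sqrt\tau\,P^{Q_W}+O_\prec(N^{-2}).
\end{equation}
Here $g=\delta_Q-\tilde\delta_Q+\sqrt\tau\,\delta_{Q_W}$, which is smooth with deterministic bounds.
\end{lemma}

\begin{proof}
Let $O$ be a full matrix of right singular vectors of $Y$ matching $U$. Then $WO$ has the law of $W$ and is independent of $(L,U)$. Let $W_2$ consist of its last $N-n$ columns. Complete its first $n$ columns, by independent columns of the same law, to an $M\times M$ matrix, and multiply on the right by $U^*$ to get $W_1$. The pair $(W_1,W_2)$ is independent of $(L,U)$, and \eqref{eq:regress} gives
\[
\tilde S=BB^*+\tau W_2W_2^*,\qquad B=(1-\tau\Sigma^{-1})S^{1/2}+\sqrt\tau\,W_1\mathbf 1(S>0).
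\]
Outside an event of probability $O(N^{-D})$, for any $D$, the norms of $W_1,W_2$ are below a fixed constant and the nonzero eigenvalues of $S$ lie in $\cU$. Inserting cutoffs, we then have $\tilde S=S+\sqrt\tau H(S)$, where $H$ is Hermitian and admissible given $(W_1,W_2)$.

Apply Duhamel's expansion to each exponential in the admissible function $Q-\tilde\delta_Q$. The remainder of total order $J$ has norm $O(\tau^{J/2})$. With $J=\lceil4/\epsilon\rceil$ we get
\[
(Q-\tilde\delta_Q)(\tilde S)=(Q-\tilde\delta_Q)(S)+\sqrt\tau\,Q_W(S)+O(N^{-2}),
\]
where $Q_W$ is admissible and depends only on $(W_1,W_2)$. Set $Q_W=0$ if the norm bound fails. Conjugating by $U$ gives \eqref{eq:master}.
\end{proof}

\begin{lemma}\label{lem:deloc}
We have $\Lambda:=\max_{k,j}|V_{kj}|^2\prec\tau^{-C}/N$. For each block $I$ there is a deterministic function $\varphi_I$, with $\|\varphi_I\|_{C^q}\lesssim\tau^{-2q-4}K/N$ for each fixed $q$, such that for all $k$
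\begin{equation}\label{eq:block}
\sum_{j\in I}|V_{kj}|^2=\varphi_I(\tilde\lambda_k)+O_\prec(\tau^{-C}K^{7/8}/N).
\end{equation}
\end{lemma}

\begin{proof}
Let $E\in\cD$ and $\tau^{-6}/N\lesssim\eta\le N^{-1/2}$. Put
\[
z_0=z(1+\tau m)(1+\tau s),\qquad \Psi=\sqrt{\frac{\Imag m}{N\eta}}+\frac1{N\eta}\lesssim\tau^3 .
\]
We first locate $z_0$. With $\mathsf r=\av{(\Sigma-\omega)^{-1}}$ we have $z=\omega(1-\phi-\omega\mathsf r)$ and $zs=\omega\mathsf r$. Hence
\[
z_0=(\omega-\tau)\big(1-\phi-(\omega-\tau)\mathsf r\big)=\tilde F(\omega-\tau).
\]
Since $(\Sigma-\tau)^2\le(1-c\tau)\Sigma^2$, \eqref{eq:F} gives $c\tau\Imag\omega\le\Imag z_0\le\Imag\omega$. By uniqueness, $\tilde\omega(z_0)=\omega-\tau$. Thus
\[
\int_{\tilde\cD}\frac{\dd\tilde\varrho(x)}{|x-z_0|^2}\le\frac{\Imag\tilde m(z_0)}{\Imag z_0}\lesssim\frac1\tau .
\]
By the square root behavior of the density, the left side is $\gtrsim\dist(z_0,\tilde\cD)^{-1/2}$. Also $|z_0|\asymp1$. So $\dist(z_0,\tilde\cD\cup\{0\})\gtrsim\tau^2$.

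Next consider the resolvent of $\left(\begin{smallmatrix}0&Z\\Z^*&0\end{smallmatrix}\right)$ at $\sqrt z$. For $k\le n$, apply Schur's formula to the two indices given by row $k$ and column $k$ of $Z$. The remaining entries of this row and column are independent centered Gaussians of variance $\tau/N$, independent of the minor. By \eqref{eq:rig} and interlacing, the diagonal blocks of the resolvent of the minor have normalized traces $\sqrt z\,s$ and $\sqrt z\,m$, up to $O_\prec((N\eta)^{-1})$. By the Ward identity, this resolvent has Hilbert-Schmidt norm $O_\prec(N\Psi)$. So the Schur complement is
\[
\begin{pmatrix}-\sqrt z\,(1+\tau m)&\tilde\lambda_k^{1/2}\\ \tilde\lambda_k^{1/2}&-\sqrt z\,(1+\tau s)\end{pmatrix}+O_\prec(\Psi).
\]
The displayed matrix has determinant $z_0-\tilde\lambda_k$. Inverting it gives
\begin{equation}\label{eq:Rkk}
\sum_j\frac{|V_{kj}|^2}{\lambda_j-z}=\frac{1+\tau s}{\tilde\lambda_k-z_0}+O_\prec(\tau^{-4}\Psi).
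\end{equation}
For $k>n$, removing only row $k$ gives the same formula, with $\tilde\lambda_k=0$.

The main term of \eqref{eq:Rkk} has imaginary part $O_\prec(\tau^{-4}\Imag m)$. Take $z=\gamma_j+i\tau^{-6}\Delta_j$. Then $\eta(\Imag m+\Psi)\lesssim\tau^{-C}/N$, and rigidity gives $|V_{kj}|^2\prec\tau^{-C}/N$ for $j\le n$. For $j>n$, the vector $\bu_j$ is uniform on a sphere of dimension $\asymp N$, so $|V_{kj}|^2\prec1/N$.

For \eqref{eq:block}, let $\mathsf I$ be the convex hull of $\{\gamma_j:j\in I\}$ and let $\eta=K^{3/4}/N$. Define
\[
\varphi_I(x)=\frac1\pi\int_{\mathsf I}\Imag\frac{1+\tau s}{x-z_0}\dd E
\]
within distance $c\tau^2$ of $\tilde\cD\cup\{0\}$, and cut it off smoothly on that scale. The derivative bounds follow from $\int_{\mathsf I}\Imag m\dd E\lesssim K/N$. Now integrate $\pi^{-1}$ times the imaginary part of \eqref{eq:Rkk} over $\mathsf I$. The error is $O_\prec(\tau^{-4}|\mathsf I|K^{-3/8})$, and $|\mathsf I|\lesssim K^{5/4}/N$. The left side becomes $\sum_j|V_{kj}|^2\chi(\lambda_j)$, where
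\[
|\chi(x)-\mathbf 1_{\mathsf I}(x)|\lesssim\min\big(1,\eta/\dist(x,\partial\mathsf I)\big).
\]
By rigidity, $\sum_j|\chi(\lambda_j)-\mathbf 1(j\in I)|\prec N\eta=K^{3/4}$. Together with the bound on $\Lambda$, this proves \eqref{eq:block}.
\end{proof}

\subsection{Shuffling nearby eigenvectors}

\begin{lemma}\label{lem:shuffle}
Let distinct random elements $f_1,\dots,f_n$ have density proportional to $\exp\sum_jx_jH(f_j)$ with respect to a permutation invariant measure, where $x_j$ and $H$ are real. Condition on the unordered set $\{f_j:j\in I\}$ for each block $I$, and on the $f_j$ outside the blocks. Then the orderings of the blocks are independent. Relative to the uniform law, the ordering of $I$ has density
\[
\exp O\big(K\cdot\osc_Ix_j\cdot\osc_IH(f_j)\big).
\]
\end{lemma}

\begin{proof}
The weight of an ordering is a product over the blocks. Subtracting a constant from the $x_j$, or from the $H(f_j)$, on one block multiplies all weights by the same factor.
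\end{proof}

The next lemma says that passing from $U$ to $\tilde U$ turns arbitrary weights into smooth ones, up to a small error.

\begin{lemma}\label{lem:mix}
Let $a$ be a function of $L$ with $\|a\|_2\le1$, and let $T=V\diag(a)V^*$. There are functions $a_0,a_I$ of $L$, with $|a_0|\lesssim N^{-1/2}$ and $K\sum_I|a_I|\lesssim\sqrt N$, such that for all $k$
\begin{equation}\label{eq:mix}
T_{kk}=a_0+\sum_Ia_I\varphi_I(\tilde\lambda_k)+O_\prec\big(\sqrt{\tau/N}\big).
\end{equation}
\end{lemma}

\begin{proof}
We have $T_{kk}=\sum_ja_j|V_{kj}|^2$. Let $a_0$ be the mean of $a_j$ over $j>n$, or $0$ if $M<N$. Subtracting it from every $a_j$, we may assume that $\sum_{j>n}a_j=0$ and $\|a\|_2\lesssim1$. Given $L$, the vector $(V_{kj})_{j>n}$ has uniform direction and length at most $1$. So the indices $j>n$ contribute $O_\prec(1/N)$. By Cauchy-Schwarz, the discarded indices contribute $O(\Lambda\sqrt NK^{-3/8})$.

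Let $a_I$ be the mean of $a_j$ over $I$, and put $\zeta_I=\sum_{j\in I}(a_j-a_I)|V_{kj}|^2$. By \eqref{eq:block}, the blocks contribute
\[
\sum_Ia_I\varphi_I(\tilde\lambda_k)+\sum_I\zeta_I+O_\prec(\tau^{-C}K^{-1/8}N^{-1/2}).
\]
It remains to bound $\sum_I\zeta_I$.

Given $(\tilde Y,\tilde U)$, the density of $Y$ is proportional to $\exp(-\frac{\beta N}{2\tau}\|Y-\tilde Y\|_\HS^2)$. Write $Y=\sum_{j\le n}\sqrt{\lambda_j}\,\bu_j\bo_j^*$ and condition also on $L$. In these coordinates Lebesgue measure induces Haar measure on the singular vectors. So Lemma \ref{lem:shuffle} applies to $f_j=(\bu_j,\bo_j)$, with
\[
x_j=\beta N\sqrt{\lambda_j}/\tau,\qquad H(f_j)=\Real\,\bu_j^*\tilde Y\bo_j .
\]
By \eqref{eq:regress},
\[
H(f_j)=\sqrt{\lambda_j}\,\big(1-\tau\delta_{\Sigma^{-1}}(\lambda_j)-\tau P^{\Sigma^{-1}}_{jj}\big)+O_\prec(N^{-1/2}).
\]
Call $I$ \emph{good} if $\osc_IH(f_j)\le K^{-3}$. This does not depend on the ordering. By \eqref{eq:weak}, the other blocks contain $O_\prec(N^{1-c_0}K^7)=O_\prec(NK^{-3})$ indices. They contribute $O_\prec(\Lambda\sqrt NK^{-3/2})$.

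Under the conditioning of Lemma \ref{lem:shuffle}, the $\zeta_I$ are independent. For every ordering they are bounded by $2\Lambda\sum_{j\in I}|a_j|$, and they have mean zero under the uniform ordering. On a good block the density is $1+O_\prec(\tau^{-1}K^{-3/4})$. Hoeffding's inequality gives
\[
\sum_{I\text{ good}}\zeta_I\prec\tau^{-1}K^{-3/4}\Lambda\|a\|_1+\Lambda\sqrt K\|a\|_2 .
\]
By Lemma \ref{lem:deloc} and the choice of $\epsilon$, all these errors are $O_\prec(\sqrt{\tau/N})$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

For deterministic $\Gamma$, let $\mathrm H(\Gamma)$ be the following statement. For every regular $\Sigma$, every admissible $Q$ and every weight vector $a$,
\begin{equation}
\max_{i\ne j}|P^Q_{ij}|\prec\Gamma,\qquad \sum_ia_iP^Q_{ii}\prec\Gamma\|a\|_2 .
\end{equation}
Since $\|P^Q\|\lesssim1$, the statement $\mathrm H(\sqrt N)$ is true.

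\begin{lemma}\label{lem:step}
$\mathrm H(\Gamma)$ implies $\mathrm H(\Gamma')$, where $\Gamma'=\sqrt\tau\,\Gamma+\tau^{-C}N^{-1/2}$. It also implies that the function $g$ of Lemma \ref{lem:master} satisfies
\begin{equation}\label{eq:g}
\max_i|g(\lambda_i)|\prec\Gamma'/\sqrt N .
\end{equation}
\end{lemma}

\begin{proof}
We omit the superscript $Q$. The hypothesis applies to $P^{Q_W}$, conditionally on $Q_W$. By \eqref{eq:indep}, it also applies to $\tilde P$ with any weights that are functions of $(\tilde L,L,V)$.

\emph{Off-diagonal entries.} Let $i\ne j$, and split $(V^*\tilde PV)_{ij}=\sum_{k,l}\bar V_{ki}\tilde P_{kl}V_{lj}$ into two parts. By \eqref{eq:HW}, the terms $k\ne l$ give $O_\prec(\Lambda\|\tilde P\|_\HS)=O_\prec(\tau^{-C}N^{-1/2})$. By the hypothesis, the terms $k=l$ give
\begin{equation}\label{eq:diagpart}
\sum_k\bar V_{ki}V_{kj}\tilde P_{kk}\prec\Gamma\Lambda\sqrt N\prec\sqrt\tau\,\Gamma .
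\end{equation}
As $g(L)$ is diagonal, \eqref{eq:master} yields $P_{ij}\prec\Gamma'$. This holds for every regular population covariance, and therefore also for $\tilde P$.

\emph{Diagonal entries.} A weight vector can be realized as a function of $L$ and an independent variable. Conditioning on that variable, we may assume that $a$ is a function of $L$, and that $\|a\|_2\le1$. Let $T=V\diag(a)V^*$, so that $\|T\|_\HS\le1$. By \eqref{eq:HW} and the previous step,
\[
\sum_{k\ne l}T_{lk}\tilde P_{kl}\prec\Gamma'.
\]
In $\sum_kT_{kk}\tilde P_{kk}$ we insert \eqref{eq:mix}. By Lemma \ref{lem:global}, the main terms contribute
\[
O_\prec\Big(|a_0|+\sum_I|a_I|\,\|\varphi_I\|_{C^3}\Big)=O_\prec(\tau^{-C}N^{-1/2}).
\]
The errors in \eqref{eq:mix} are functions of $(\tilde L,L,V)$, and form a vector of $\ell^2$ norm $O_\prec(\sqrt\tau)$. By the hypothesis they contribute $O_\prec(\sqrt\tau\,\Gamma)$. Hence \eqref{eq:master} gives
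\begin{equation}\label{eq:almost}
\sum_ia_i\big(P_{ii}+g(\lambda_i)\big)\prec\Gamma'\|a\|_2 .
\end{equation}

\emph{The function $g$.} Take $a_i=\varphi(\lambda_i)$ in \eqref{eq:almost}, with $\varphi$ deterministic. Lemma \ref{lem:global} and \eqref{eq:rig} give
\begin{equation}\label{eq:gweak}
\int\varphi\,g\dd\varrho\prec\Gamma'N^{-1/2}\|\varphi\|_{C^3}.
\end{equation}
If $M>N$, a bump function at $0$ gives the required bound on $g(0)$.

Now fix $\epsilon'>0$ small and $D$ large, and let $\ell=N^{-\epsilon'}$. Choose $\chi\in C_c^\infty((2,3))$ with $\int\chi=1$ and $\int y^k\chi(y)\dd y=0$ for $1\le k<D$. If $\dist(x,\cD)\le\ell$, then one of the intervals $x\pm[2\ell,3\ell]$ lies in $\cD$, at distance at least $\ell$ from the edges. With this sign, define $\varphi$ by
\[
\varphi(y)\dd\varrho(y)=\ell^{-1}\chi\big(\pm(y-x)/\ell\big)\dd y.
\]
The density of $\varrho$ is $\sqrt w/(\pi|\omega|^2)$, so $\|\varphi\|_{C^3}\lesssim\ell^{-5}$. As $g$ is smooth, Taylor's formula gives $\int\varphi g\dd\varrho=g(x)+O(\ell^D)$. By \eqref{eq:gweak},
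\[
g(x)\prec\ell^{-5}\Gamma'N^{-1/2}+\ell^D.
\]
A grid argument makes this simultaneous in $x$. Since $\epsilon'$ and $D$ are arbitrary, rigidity gives \eqref{eq:g}. Finally, $\|a\|_1\lesssim\sqrt N\|a\|_2$, so $g$ can be dropped from \eqref{eq:almost}.
\end{proof}

Start from $\Gamma=\sqrt N$ and apply Lemma \ref{lem:step} a total of $\lceil2/\epsilon\rceil$ times. This gives $\mathrm H(N^{-1/2+C\epsilon})$. The constant $C$ is absolute and $\epsilon$ is arbitrarily small, so $\mathrm H(N^{-1/2})$ holds. The case of constant $Q$ is Theorem \ref{thm:main}. \qed

\section{Proof of Theorem \ref{thm:clt}}

Let $A$ be as in the theorem, write $P=P^A$, and choose $\theta\le\alpha$. For a matrix $B$, let $B^{\mathrm d}$ and $B^{\mathrm o}$ be its diagonal and off-diagonal parts. We may now use Section \ref{sec:main} with $\Gamma=N^{-1/2}$. In particular, all entries of $P$ and $\tilde P$ are $O_\prec(N^{-1/2})$.

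We first bring \eqref{eq:two} down to the scale of blocks. Let $\gamma_I$ denote any $\gamma_i$ with $i\in I$.

\begin{lemma}\label{lem:var}
For distinct blocks $I,J$,
\begin{equation}
\frac N{K^2}\sum_{i\in I,\,j\in J}|P_{ij}|^2=v_A(\gamma_I,\gamma_J)+O_\prec(\sqrt\tau).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:master} and \eqref{eq:diagpart}, we have $P_{ij}=(V^*\tilde P^{\mathrm o}V)_{ij}+O_\prec(\sqrt{\tau/N})$ for $i\ne j$. It is thus enough to evaluate $NK^{-2}\Tr E_I\tilde P^{\mathrm o}E_J\tilde P^{\mathrm o}$. Here $E_I=V\diag(\mathbf 1_I)V^*$ is a projection of rank $K$.

Use \eqref{eq:sign} to insert $\Xi$, and split $E_I,E_J$ into diagonal and off-diagonal parts. The term with $E_I^{\mathrm o}$ and $E_J^{\mathrm d}$ is
\[
\Tr E_I^{\mathrm o}\,\Xi^*(\tilde P^{\mathrm o}E_J^{\mathrm d}\tilde P^{\mathrm o})\Xi .
\]
The entries of the matrix in parentheses are $O_\prec(K/N)$, and $\|E_I\|_\HS=\sqrt K$. So this term is $O_\prec(K^{3/2}/N)$, and so is the one with $I,J$ exchanged. The term with both parts off-diagonal is
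\[
\sum_{k,l,k',l'}\bar\xi_k\xi_l\bar\xi_{k'}\xi_{l'}\,(E_I^{\mathrm o})_{l'k}\tilde P^{\mathrm o}_{kl}(E_J^{\mathrm o})_{lk'}\tilde P^{\mathrm o}_{k'l'} .
\]
Its part with four distinct indices has $L^2(\xi)$ norm $O_\prec(N^{-1}\|E_I\|_\HS\|E_J\|_\HS)=O_\prec(K/N)$. The only possible coincidences are $k=k'$ and $l=l'$. For these, Cauchy-Schwarz in the repeated indices gives the same bound.

Up to $O_\prec(K^{-1/2})$, we are left with
\[
N\sum_{k\ne l}p_kp_l'|\tilde P_{kl}|^2,\qquad p_k=(E_I)_{kk}/K,\quad p'_l=(E_J)_{ll}/K.
\]
These are probability vectors with entries at most $\Lambda$. By \eqref{eq:loc}, $\sum_kp_k(\tilde\lambda_k-\gamma_I)^2\prec\tau$, and likewise for $p'$. So we may add the terms $k=l$ and remove those with $k>n$ or $l>n$, at a cost $O_\prec(\tau)$. By \eqref{eq:block}, \eqref{eq:two} and \eqref{eq:rig},
\[
\sum_{k,l\le n}p_kp'_l\big(N|\tilde P_{kl}|^2-\tilde v_A(\tilde\lambda_k,\tilde\lambda_l)\big)\prec\tau^{-C}K^{-1/8}.
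\]
The claim follows because $\tilde v_A$ is Lipschitz and differs from $v_A$ by $O(\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
Let $T=V\diag(a)V^*$. We will use
\begin{equation}\label{eq:T}
|T_{kl}|\le\Lambda\|a\|_1\prec\tau^{-C}N^{-1/2-\alpha},\qquad \sum_l|T_{kl}|^2=\sum_ja_j^2|V_{kj}|^2\le\Lambda .
\end{equation}

\emph{Reduction to a quadratic form.} Define the Hermitian matrix $B$ by $B_{kl}=\sqrt N\,\tilde P^{\mathrm o}_{kl}T_{lk}$. By $\mathrm H(N^{-1/2})$, \eqref{eq:g} and \eqref{eq:T}, both $\sqrt N\sum_kT_{kk}\tilde P_{kk}$ and $\sqrt N\sum_ia_ig(\lambda_i)$ are $O_\prec(\tau^{-C}N^{-\alpha})$. Thus \eqref{eq:master} gives
\begin{equation}\label{eq:rep}
\sqrt N\sum_ia_iP_{ii}=\sum_{k,l}B_{kl}+O_\prec(\sqrt\tau).
\end{equation}
By \eqref{eq:sign}, the sum on the right has the law of $\xi^*B\xi$, jointly with $L$. Let $D_j=\diag(V_{1j},\dots,V_{Mj})$. Then $B=\sqrt N\sum_ja_jD_j^*\tilde P^{\mathrm o}D_j$, and hence
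\begin{equation}\label{eq:Bop}
\|B\|\lesssim\sqrt N\Lambda\|a\|_1\prec\sqrt\tau .
\end{equation}

\emph{The variance.} We claim that
\begin{equation}\label{eq:BHS}
\|B\|_\HS^2=\sum_{k\ne l}|T_{kl}|^2N|\tilde P_{kl}|^2=\sum_{j\le n}a_j^2v_A(\lambda_j,\lambda_j)+O_\prec(\sqrt\tau).
\end{equation}
Use the blocks of $\tilde\Sigma$, and regard $|T_{kl}|^2$ as a weight on pairs. Pairs containing a discarded index have total weight $O(NK^{-3/4}\Lambda)$. Pairs containing an index above $n$ have weight $O_\prec(\tau)$, by \eqref{eq:loc} and because $a_j=0$ for $j>n$. Pairs within one block have weight $O_\prec(\tau^{-C}KN^{-2\alpha})$. So only pairs from distinct blocks matter.

Condition on $(\tilde L,L,V)$. By \eqref{eq:indep}, the frame $(\tilde\bu_k)_{k\le n}$ has density proportional to
\[
\exp\Big(-\frac{\beta N}2\sum_k\tilde\lambda_k\,\tilde\bu_k^*\tilde\Sigma^{-1}\tilde\bu_k\Big)
\]
with respect to Haar measure. By Theorem \ref{thm:main}, $\osc_I\tilde\bu_k^*\tilde\Sigma^{-1}\tilde\bu_k\prec N^{-1/2}$. Under the further conditioning of Lemma \ref{lem:shuffle}, the orderings of the blocks are therefore independent, with densities $1+O_\prec(K^{9/4}N^{-1/2})$.

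Reordering one block changes the sum in \eqref{eq:BHS} by $O_\prec(K\Lambda)$. By the bounded differences inequality, the sum is within $O_\prec(\sqrt{NK}\Lambda)$ of its conditional mean. In this mean, $N|\tilde P_{kl}|^2$ is replaced by its average over the two blocks, up to $O_\prec(K^{9/4}N^{-1/2})$. Lemma \ref{lem:var}, applied to $\tilde\Sigma$, now gives
\[
\|B\|_\HS^2=\sum_{k,l\le n}|T_{kl}|^2\tilde v_A(\tilde\lambda_k,\tilde\lambda_l)+O_\prec(\sqrt\tau).
\]
By \eqref{eq:loc} we have $\|\tilde LT-T\tilde L\|_\HS\prec\sqrt\tau$, so $\tilde\lambda_l$ can be replaced by $\tilde\lambda_k$. Sum over $l$ using \eqref{eq:T}. Then use $\sum_k|V_{kj}|^2(\tilde\lambda_k-\lambda_j)^2\prec\tau$, which also follows from \eqref{eq:loc}. This proves \eqref{eq:BHS}.

\emph{The moments.} Fix $B$. Replace the $\xi_k$, one at a time, by standard real or complex Gaussians. Since $B_{kk}=0$, the form $\xi^*B\xi$ is real affine in $\xi_k$, and its coefficient has $L^q$ norm $O_q(\|B_{k\cdot}\|_2)$. The first two moments of $\xi_k$ are matched. So the $p$-th moment of the form changes by
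\[
O\Big((1+\|B\|_\HS)^p\sum_k\|B_{k\cdot}\|_2^3\Big)=O\big((1+\|B\|_\HS)^{p+2}\|B\|\big).
\]
The Gaussian form has mean zero and variance $\frac2\beta\|B\|_\HS^2$. Its cumulant of order $q\ge3$ is a constant times $\Tr B^q$, and $|\Tr B^q|\le\|B\|^{q-2}\|B\|_\HS^2$. By \eqref{eq:Bop} and \eqref{eq:BHS},
\[
\E_\xi(\xi^*B\xi)^p=\Big(\frac2\beta\sum_{j\le n}a_j^2v_A(\lambda_j,\lambda_j)\Big)^{p/2}\E\,\mathsf g^p+O_\prec(\sqrt\tau).
\]
Both sides of \eqref{eq:rep} are $O_\prec(1)$. Taking conditional expectations given $L$ proves the theorem, with $c=\epsilon/2$.
\end{proof}

\section{Proof of Corollary \ref{cor:loss}}

For $\hat\Sigma=U\diag(\hat d_i)U^*$, put $\hat p_i=\hat d_i^{-1}/\sum_j\hat d_j^{-1}$. Then
\begin{equation}\label{eq:MV}
\MV(\hat\Sigma)=N\sum_i\hat p_i^2\,\bu_i^*\Sigma\bu_i-\av{\Sigma^{-1}}^{-1}.
\end{equation}
Write $\delta_i=\delta(\lambda_i)\asymp1$ and $H=\sum_i\delta_i^{-1}$. By \eqref{eq:rig}, $H=N\int\delta^{-1}\dd\varrho+O_\prec(1)$.

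By Theorem \ref{thm:main}, $d_i-\delta_i$ is $O_\prec(N^{-1/2})$ for $i\le n$ and $O_\prec(N^{-1})$ for $i>n$. The same theorem shows that
\[
F_1=\sum_i(d_i-\delta_i)\delta_i^{-2}=\sum_ir_i\delta_i^{-2},\qquad F_2=\sum_{i\le n}r_i^2\delta_i^{-3}
\]
are $O_\prec(1)$. Therefore $\sum_id_i^{-1}=H-F_1+F_2+O_\prec(N^{-1/2})$, and
\[
\MV(\delta(S))-\MV(\Sigma^{\mathrm{or}})=\frac{N(H+F_1)}{H^2}-\frac N{\sum_id_i^{-1}}=\frac{NF_2}{H^2}+O_\prec(N^{-3/2}).
\]
Apply Theorem \ref{thm:clt}, with $p=2$ and $p=4$, to the vectors $\mathbf e_i$ and $(\mathbf e_i\pm\mathbf e_j)/\sqrt2$. Use the identity $12x^2y^2=(x+y)^4+(x-y)^4-2x^4-2y^4$. We find that, given $L$, the variables $Nr_i^2$ have means $\frac2\beta v(\lambda_i)+O_\prec(N^{-c})$, variances $O_\prec(1)$ and covariances $O_\prec(N^{-c})$. By Chebyshev's inequality and \eqref{eq:rig}, $F_2-\frac2\beta\int_\cD v\delta^{-3}\dd\varrho\to0$ in probability. This proves \eqref{eq:const}.

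For \eqref{eq:lower}, let $p_i=(H\delta_i)^{-1}$ and $e_i=\hat p_i-p_i$. These are functions of $L$, and $\sum_i\delta_ip_ie_i=H^{-1}\sum_ie_i=0$. By \eqref{eq:MV}, and Theorem \ref{thm:main} with the weights $p_ie_i$,
\begin{align*}
\MV(\hat\Sigma)-\MV(\delta(S))&=N\sum_ie_i^2\,\bu_i^*\Sigma\bu_i+2N\sum_ip_ie_ir_i\\
&\ge cN\|e\|_2^2-O_\prec(N^{-1/2})\|e\|_2 .
\end{align*}
Minimizing the right side over $\|e\|_2$ gives \eqref{eq:lower}. \qed

\end{document}
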